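# Lower Bounds on the Dimension of Analytic Hilbert-style Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a dimension of rejection to Hilbert-style calculi may give a finite analytic axiomatization to a logic that had none. We prove lower bounds for finite calculi with any number of dimensions, assuming nothing about the meaning of the dimensions other than acceptance. If an $n$-valued deterministic matrix has a ternary connective that compares values, then any $d$-dimensional calculus for its logic that is analytic with respect to $s$ one-variable formulas satisfies $n\le 2^{ds}$. This is attained for all $d$ and $s$. For the plain subformula property, $n$-valued deterministic matrices need exactly $1+\lceil\log_2(n-1)\rceil$ dimensions in the worst case, whereas $n$-valued Gödel logic needs $\frac12\log_2 n+O(1)$. Even when analyticity is relative to an arbitrary finite set of formulas, no number of dimensions suffices for intuitionistic consequence, nor for a certain six-rule logic that is decidable in polynomial time. No complexity-theoretic assumption is used.

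**Keywords:** Bilateralism · Many-dimensional consequence · Analyticity · Lower bounds

## 1 Introduction

In a two-dimensional account of consequence, acceptance and rejection are independent attitudes, and an inference may involve both [2]. Greati, Marcelino and Marcos [8] gave this account a Hilbert-style proof theory, extending the one-dimensional methods of [14, 10, 3]. They showed that a finite two-dimensional matrix has a finite analytic calculus whenever it is *monadic*, that is, whenever one-variable formulas, called *separators*, tell its values apart. They also showed that provability in a finite analytic calculus is in coNP, and is decidable in polynomial time when no rule branches.

The second dimension is useful even when only acceptance is of interest. The paraconsistent logic **mCi** has no finite one-dimensional calculus, yet it is the acceptance part of a finite analytic two-dimensional one [9]. Moreover, while many-placed sequents spend one place on each truth-value [1], the rules of [8] keep a fixed shape and spend separators instead. As that paper proposes to move on to further dimensions, it is natural to ask how many dimensions and separators a logic needs, and whether enough of them always yield analyticity.

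The negative results of [10, 9] concern one dimension, where each rule must be valid in the given logic. This constraint is lost in higher dimensions, since the new attitudes need not depend on truth-values at all. For instance, $s$ separators observed along $d$ dimensions distinguish at most $2^{ds}$ values, but a calculus is under no obligation to distinguish values in this way. Indeed, we will give $n$-valued Gödel logic a calculus with the plain subformula property in about $\frac12\log_2 n$ dimensions, which is optimal up to an additive constant. One ternary connective, however, rules out every such saving: in its presence, the bound $n\le 2^{ds}$ holds for *all* finite calculi that are analytic with respect to $s$ one-variable formulas. It follows that the method of [8] is optimal in the worst case, and that each new dimension gives the subformula property to new logics.

We then allow analyticity with respect to formulas in several variables. Rejecting an instance of such a formula may now record an arbitrary auxiliary relation between subformulas. We show that intuitionistic consequence nevertheless has no finite analytic calculus in any dimension. The coNP bound of [8] and Statman's theorem [15] give this conclusion only on the assumption that NP $\ne$ PSPACE. Our argument is unconditional, and it also applies to a finitely axiomatized logic that is decidable in polynomial time.

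Section 2 sets up calculi and matrices in $d$ dimensions. Section 3 treats finite-valued logics and the exchange between dimensions and separators. Section 4 presents the logics for which no dimension suffices. We close with the scope of the results and some open questions. Two routine proofs are given in Appendix A.

## 2 Preliminaries

### 2.1 Languages

Formulas are built from denumerably many variables over a finite signature. We write $\mathsf{sub}(\Phi)$ for the set of subformulas of members of $\Phi$, and $[n]$ for $\{1,\dots,n\}$. Logarithms are in base 2.

Throughout, $\Theta$ is a finite set of formulas that has the variable $p$ as a member. The set $\Theta[\Phi]$ of *generalized subformulas* of $\Phi$ consists of the results of substituting members of $\mathsf{sub}(\Phi)$ for the variables of a member of $\Theta$. Thus $\mathsf{sub}(\Phi)\subseteq\Theta[\Phi]$. We call $\Theta$ *unary* when no variable other than $p$ occurs in it. Note that $p$ is counted in $|\Theta|$.

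### 2.2 Calculi for many-dimensional statements

Fix a *dimension* $d\ge1$. A *signed formula* is a pair $(i,A)$ with $i\in[d]$, and a *statement* is a pair $(X,Y)$ of sets of signed formulas. The sign 1 stands for acceptance. When $d=2$ and the sign 2 is read as rejection, these are the B-statements of [8]: $X$ lists the accepted and the rejected formulas, and $Y$ lists the non-accepted and the non-rejected ones. We abbreviate $(\{1\}\times\Phi,\{1\}\times\Psi)$ to $\Phi\Rightarrow\Psi$.

A *calculus* $\mathcal R$ is a **finite** set of finite statements, called *schemas*. Their substitution instances are its *rule instances*. We let $\rho\ge1$ denote a bound on the number of formulas in a schema of the calculus at hand.

A *proof* of $(X,Y)$ is a finite labelled tree with the following properties.

- The root is labelled with a subset of $X$.
- Each inner node, with label $Z$, is expanded by a rule instance $(X',Y')$ with $X'\subseteq Z$. Its children are labelled with $Z\cup\{y\}$, one for each $y\in Y'$. If $Y'$ is empty, there is a single child, labelled with $\star$.
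- Each leaf is labelled with $\star$ or with a set that meets $Y$.

The proof is *$\Theta$-analytic* if it uses only generalized subformulas of the formulas in $(X,Y)$. A calculus is *$\Theta$-analytic* if every provable statement has such a proof. The *plain subformula property* is $\{p\}$-analyticity.

**Definition 1.** Let $\rhd$ be a one-dimensional consequence relation between sets of formulas, or *logic* for short. We say that $\mathcal R$ is a calculus *for* $\rhd$ when $\Phi\rhd\Psi$ holds iff $\Phi\Rightarrow\Psi$ is provable in $\mathcal R$.

In the terminology of [8], this says that $\rhd$ inhabits the t-aspect of the calculus. Our lower bounds will invoke analyticity only for finite statements of the form $\Phi\Rightarrow\Psi$, while our constructions achieve it for all statements.

A *marking* on a set $\Lambda$ of formulas assigns a set $\mu(A)\subseteq[d]$ to each $A\in\Lambda$. It *accepts* $A$ when $1\in\mu(A)$. It *refutes* a statement $(X,Y)$ with formulas in $\Lambda$ when $i\in\mu(A)$ for every $(i,A)\in X$ and for no $(i,A)\in Y$. It *respects* $\mathcal R$ when it refutes no rule instance whose formulas all lie in $\Lambda$. A marking on the set of all formulas is *global*.

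**Lemma 1** (cf. [14, 8])**.** *A statement with formulas in $\Lambda$ has an $\mathcal R$-proof using only formulas in $\Lambda$ iff no marking on $\Lambda$ both respects $\mathcal R$ and refutes it.*

Given a marking $\nu$ on a finite set $\Lambda$, the schema that *forbids* $\nu$ is
$$\bigl(\{(i,A)\in[d]\times\Lambda: i\in\nu(A)\},\ \{(i,A)\in[d]\times\Lambda: i\notin\nu(A)\}\bigr).$$
A marking $\mu$ refutes its instance under a substitution $\sigma$ iff $\mu\circ\sigma$ agrees with $\nu$ on $\Lambda$.

### 2.3 Many-dimensional matrices

Our lower bounds need neither partiality nor non-determinism. A *matrix* $\mathbb M$ will therefore be an algebra on a finite set $V$ together with a set $D$ of designated values, where $\varnothing\ne D\ne V$. *Valuations* are homomorphisms from the algebra of formulas. The logic of $\mathbb M$ relates $\Phi$ to $\Psi$ iff no valuation designates all of $\Phi$ and none of $\Psi$.

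A *$d$-dimensional extension* of $\mathbb M$ assigns a set $\pi(a)\subseteq[d]$ to each $a\in V$, with $1\in\pi(a)$ iff $a\in D$. For $d=2$ this amounts to choosing the anti-designated values. A unary $\Theta$ *separates* $\pi$ when the map $a\mapsto(\pi(\theta(a)))_{\theta\in\Theta}$ is injective. The axiomatization theorem of [8] takes the following form in this setting.

**Proposition 1.** *If $\Theta$ separates a $d$-dimensional extension of $\mathbb M$, then the logic of $\mathbb M$ has a $\Theta$-analytic $d$-dimensional calculus.*

**Definition 2.** A *comparator* of $\mathbb M$ is a primitive ternary connective $\langle\cdot,\cdot,\cdot\rangle$ such that $\langle a,a,c\rangle=c$ and, whenever $a\ne b$, exactly one of $\langle a,b,c\rangle$ and $c$ is designated.

Every matrix can be expanded with a comparator.

**Example 1.** For $\ell\ge1$, let $\mathbb W_\ell$ have the binary words of length $\ell$ as values, and designate those that start with 1. Its connectives are the unary cyclic shift $\mathsf{sh}$ and the comparator that returns the bitwise complement of $c$ when $a\neq b$.

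**Example 2.** The Gödel matrix $\mathbb G_n$, for $n\ge2$, is an $n$-element chain from 0 to 1 with $D=\{1\}$. It interprets $\bot,\wedge,\vee$ as $0,\min,\max$. The value of $a\to b$ is 1 if $a\le b$, and is $b$ otherwise.

## 3 Exchanging Dimensions for Separators

Throughout this section $\Theta$ is unary and $s=|\Theta|$. Given a global marking $\mu$, the *type* of a formula $A$ is
$$\mathsf{tp}(A)=(\mu(\theta(A)))_{\theta\in\Theta}.$$
There are at most $2^{ds}$ types.

Our first tool exploits the fact that a single rule cannot inspect the whole of a long cycle, an idea familiar from Scott and Suppes [13]. Let $G(p,q,r)$ consist of one connective applied to $p$, $q$ and possibly $r$. Given $L$ and distinct variables $r,p_0,\dots,p_L$, put
$$G_i=G(p_{i-1},p_i,r)\quad(i\in[L]),\qquad H=G(p_0,p_L,r).$$

**Lemma 2.** *Let $\mu$ be a global marking that respects $\mathcal R$, and let $L=2\rho+2$. Suppose that*
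$$\mathsf{tp}(A)=\mathsf{tp}(B)\quad\text{and}\quad \mathsf{tp}(G(A,A,C))=\mathsf{tp}(G(B,B,C)).$$
*Then some marking $\nu$ on $\Lambda=\Theta[\{r,G_1,\dots,G_L,H\}]$ respects $\mathcal R$ and satisfies*
$$\nu(r)=\mu(C),\qquad \nu(G_i)=\mu(G(A,A,C)),\qquad \nu(H)=\mu(G(A,B,C)).$$

*Proof.* For $0<j<L$, let the substitution $\sigma_j$ send $r$ to $C$, send $p_i$ to $A$ for $i<j$, and send $p_i$ to $B$ for $i\ge j$. For $F\in\Lambda$, put $\nu(F)=\mu(\sigma_jF)$, where $j$ is chosen so that $p_j$ does not occur in $F$.

This does not depend on $j$. The claim is trivial when $F$ has no variables. Otherwise, one of the following cases applies.

- If $F=\theta(p_i)$, then $\sigma_jF$ is $\theta(A)$ or $\theta(B)$. These have the same marks.
- If $F=\theta(G_i)$, then $j\notin\{i-1,i\}$, so $\sigma_jF$ is $\theta(G(A,A,C))$ or $\theta(G(B,B,C))$. These too have the same marks.
- If $F$ is $\theta(H)$ or $\theta(r)$, then $\sigma_jF$ itself does not depend on $j$.

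Taking $\theta=p$ gives the three required equalities.

Each formula of $\Lambda$ contains at most two of the $p_i$. As there are $2\rho+1$ choices of $j$, any rule instance within $\Lambda$ omits some $p_j$ with $0<j<L$. If $\nu$ refuted this instance, then $\mu$ would refute its image under $\sigma_j$, which is also a rule instance. ∎

The type of a formula need not determine its value. With a comparator, however, any ambiguity must be paid for in additional types, and a double count shows that nothing is gained.

**Theorem 1.** *Let $\mathbb M$ have a comparator, and suppose that its logic has a $\Theta$-analytic $d$-dimensional calculus, with $\Theta$ unary. Let $W\subseteq V$ be such that each $\theta\in\Theta$ maps $W$ either into $D$ or into $V\setminus D$. Then*
$$|W|\le 2^{(d-1)s}.$$
*In particular, $|V|\le 2^{ds}$.*

*Proof.* Take a valuation $v$ onto $V$. The statement $v^{-1}(D)\Rightarrow v^{-1}(V\setminus D)$ is unprovable. By Lemma 1, some global marking $\mu$ respects the calculus and accepts exactly the formulas that $v$ designates. We claim that
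$$\mathsf{tp}(A)=\mathsf{tp}(B)\ \text{ and }\ \mathsf{tp}(\langle A,A,C\rangle)=\mathsf{tp}(\langle B,B,C\rangle)\quad\text{imply}\quad v(A)=v(B).\tag{1}$$

Let $G=\langle p,q,r\rangle$. If a valuation designates all of $r,G_1,\dots,G_L$, or none of them, then it gives $p_0,\dots,p_L$ a common value, and so gives $H$ the value of $r$. Hence both
$$r,G_1,\dots,G_L\Rightarrow H\qquad\text{and}\qquad H\Rightarrow r,G_1,\dots,G_L$$
are valid, and they have $\Theta$-analytic proofs.

Suppose that (1) fails for $A,B,C$, and take $\nu$ from Lemma 2. If $v(C)\in D$, then $\nu$ accepts $r$ and every $G_i$, but not $H$. If $v(C)\notin D$, then it accepts $H$, but neither $r$ nor any $G_i$. Either way it refutes one of the two statements, contrary to Lemma 1. This proves (1).

Now let $I$ be the set of all pairs $(\mathsf{tp}(A),v(A))$. Let $m\ge1$ be the largest number of values paired in $I$ with a single type. Choose formulas $A_1,\dots,A_m$ of the same type and with distinct values.

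For $w\in W$, choose $C$ with $v(C)=w$. The $m$ formulas $\langle A_i,A_i,C\rangle$ all have value $w$, and by (1) their types are distinct. Thus at least $m|W|$ pairs in $I$ have their value in $W$.

By the hypothesis on $W$, the types in these pairs all agree along dimension 1. So there are at most $2^{(d-1)s}$ such types, and each occurs in at most $m$ pairs. Therefore $m|W|\le m\,2^{(d-1)s}$.

Finally, $V$ is the union of at most $2^s$ sets that satisfy the hypothesis on $W$. ∎

**Corollary 1.** *For all $\ell,d,s\ge1$, the logic of $\mathbb W_\ell$ has a $d$-dimensional calculus that is $\Theta$-analytic for some unary $\Theta$ of size $s$ iff $ds\ge\ell$.*

*Proof.* Necessity follows from Theorem 1. Conversely, let $\pi(a)=\{i\le\min(d,\ell):a_i=1\}$ and $\Theta=\{\mathsf{sh}^{jd}(p):0\le j<s\}$. If $ds\ge\ell$, every bit of $a$ can be read from some $\pi(\theta(a))$, so Proposition 1 applies. ∎

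**Corollary 2.** *If $\mathbb M$ has a comparator, the least dimension of a calculus for its logic with the plain subformula property is*
$$1+\lceil\log\max(|D|,|V\setminus D|)\rceil.$$
*Over all $n$-valued matrices, the maximum of this least dimension is $1+\lceil\log(n-1)\rceil$.*

*Proof.* For the lower bound, apply Theorem 1 to $W=D$ and to $W=V\setminus D$. In the displayed dimension every matrix, with or without a comparator, has an injective extension $\pi$, so Proposition 1 applies with $\Theta=\{p\}$. The maximum is reached with a comparator and $|D|=1$. ∎

The hierarchy of dimensions is thus strict for the plain subformula property. Two dimensions suffice for every three-valued matrix, but a four-valued matrix with one designated value and a comparator needs three. These lower bounds persist among monadic matrices, since we may add every unary operation as a connective.

A binary implication already gives half of the bound.

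**Theorem 2.** *Let $\mathbb M$ have a primitive connective $\to$ such that $\{(a,b):a\to b\in D\}$ is a partial order on $V$. If its logic has a $\Theta$-analytic $d$-dimensional calculus, with $\Theta$ unary, then $|V|\le4^{ds}$. If $\Theta=\{p\}$, then also $|V\setminus D|\le4^{d-1}$.*

*Proof.* Take $v$ and $\mu$ as in the proof of Theorem 1, and choose a formula $A_a$ of each value $a$. We show that the map
$$a\mapsto(\mathsf{tp}(A_a),\mathsf{tp}(A_a\to A_a))$$
is injective. Suppose that it identifies distinct values $a$ and $b$. By antisymmetry we may assume that $a\to b\notin D$, and by reflexivity $a\to a\in D$. Lemma 2, with $G=p\to q$, gives a marking that respects the calculus and refutes
$$p_0\to p_1,\ \dots,\ p_{L-1}\to p_L\ \Rightarrow\ p_0\to p_L.$$
This statement is valid by transitivity, so it has a $\Theta$-analytic proof, contrary to Lemma 1.

The first bound follows. For the second, note that when $a\notin D$ the formula $A_a$ is not accepted and $A_a\to A_a$ is, which leaves only $2(d-1)$ bits free. ∎

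In particular, the $n$-valued Łukasiewicz and Gödel logics require $ds\ge\frac12\log n$. The factor $\frac12$ cannot be improved for the latter. The idea is to mark each formula with half of a value, and to let each compound formula supply the half that one of its arguments lacks.

**Theorem 3.** *Let $h=\lceil\frac12\log(n-1)\rceil$. The least dimension of a calculus for the logic of $\mathbb G_n$ with the plain subformula property lies between $h+1$ and $h+3$.*

*Proof.* The lower bound follows from Theorem 2. For the upper bound, give each value $a$ a pair $(a^0,a^1)$ of $h$-bit words, so that distinct undesignated values get distinct pairs. With $d=h+3$, the marks of a formula $A$ may be read as an acceptance bit, a *side* $e(A)\in\{0,1\}$, a *pointer* $i(A)\in\{1,2\}$ and an $h$-bit word $z(A)$.

Call a marking on a subformula-closed set $S$ *legal* if some map $v:S\to V$ satisfies the following conditions at every $A\in S$.

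- **(L1)** $A$ is accepted iff $v(A)=1$. If $A$ is not accepted, then $z(A)=v(A)^{e(A)}$.
- **(L2)** If $A=A_1*A_2$ for a binary connective $*$, and $B=A_{i(A)}$, then
$$v(A)=v(A_1)*v(A_2),\quad v(A)\in\{1,v(B)\},\quad e(A)\ne e(B),\quad z(A)=v(B)^{e(A)}.$$
- **(L3)** If $A=\bot$, then $v(A)=0$.

Let $\mathcal R$ forbid every illegal marking on a subformula-closed set of at most $2n+3$ formulas. Up to renaming variables, there are finitely many of these. Legality is preserved by composition with a substitution, so every legal global marking respects $\mathcal R$.

*Every legal marking on $S$ extends to a legal global marking.* Extend its witness $v$ to a valuation, and mark the new formulas by induction on their size. Condition (L1) is easily met at variables and at $\bot$. Each binary operation of $\mathbb G_n$ returns either 1 or one of its arguments. At a new binary compound we may therefore choose the pointer so that $v(A)\in\{1,v(B)\}$. We then define $e(A)$ and $z(A)$ by (L2), and accept $A$ iff $v(A)=1$. Condition (L1) follows. Starting from $S=\varnothing$, the same construction shows that every valuation witnesses some legal global marking.

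*Every marking $\nu$ on $S$ that respects $\mathcal R$ is legal.* For $A=A_1*A_2$ in $S$, let $T_A\subseteq V^3$ be the set of triples of values for $(A_1,A_2,A)$ allowed by (L1) at these three positions and by (L2) at $A$. This set depends only on $*$ and on the three marks.

Two of its coordinates admit at most one value. Indeed, $B=A_{i(A)}$ has value 1 if it is accepted, and otherwise both halves of its value are given, by $z(B)$ and $z(A)$. In turn, $A$ has value 1 if it is accepted, and otherwise has the value of $B$. Consequently, $T_A$ is the product of its three projections.

Legality thus amounts to a collection of constraints, each restricting the value of a single formula. They come from these projections, and from (L1) and (L3) at variables and at $\bot$. If $\nu$ is illegal, the constraints on some formula $F$ have no common solution. At most $n$ of them already have none, and each arises at $F$ or at a *parent* of $F$, that is, a compound with $F$ as an argument.

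Obtain $F^*$ from $F$ by replacing its arguments, if any, with fresh variables. In each selected parent, replace the arguments equal to $F$ with $F^*$, and any other argument with a fresh variable. The resulting formulas, together with $F^*$, have at most $2n+3$ subformulas, and an evident substitution $\sigma$ maps these back into $S$. The marking $\nu\circ\sigma$ imposes the same incompatible constraints on $F^*$. It is therefore forbidden, so $\nu$ does not respect $\mathcal R$.

By Lemma 1 and these two facts, a statement with no $\{p\}$-analytic proof is refuted by a legal global marking, and any statement so refuted is unprovable. Hence $\mathcal R$ is $\{p\}$-analytic and proves exactly the statements that no legal global marking refutes. The sets accepted by such markings are exactly the sets designated by valuations, so $\mathcal R$ is a calculus for the logic of $\mathbb G_n$. ∎

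## 4 Failure of Analyticity in All Dimensions

From now on $\Theta$ need not be unary, and $k\ge1$ bounds the number of variables in each of its members. Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. We use the following form of the Erdős–Rado bound [7] for Ramsey's theorem.

> For all $t,u\ge1$ there is $K$ such that, for every $c\ge2$, any colouring with $c$ colours of the $t$-element subsets of a set of size at least $\exp_{t-1}(c^K)$ has a homogeneous set of size $u$.

Let each variable be named by a tag and a possibly empty tuple of positive integer subscripts, its *indices*. If a map $f$ is defined on the indices of a formula $A$, then $fA$ denotes the substitution instance obtained by applying $f$ to all subscripts.

**Definition 3.** A *pattern of width $w$* is a pair $(\Pi,\Psi)$ of finite sets of formulas, where each member of $\Pi$ has at most $w$ distinct indices and the members of $\Psi$ have none. Its *size* is $|\mathsf{sub}(\Pi\cup\Psi)|$. The set $\Pi_N$ consists of all $fA$ with $A\in\Pi$ and $f$ a strictly increasing map from the indices of $A$ into $[N]$.

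As $N$ grows, $\Pi_N\Rightarrow\Psi$ gains premises. The next lemma limits how late it can become provable in an analytic calculus. The proof adapts Ramsey's method for enlarging models of universal sentences [12].

**Lemma 3.** *For every calculus $\mathcal R$, every $\Theta$ and every $w\ge1$ there is a constant $C$ with the following property. Let $(\Pi,\Psi)$ be a pattern of width $w$ and size $m\ge1$. If $\Pi_M\Rightarrow\Psi$ has a $\Theta$-analytic proof for some $M$, then $\Pi_N\Rightarrow\Psi$ is provable for every $N\ge\exp_{kw}(Cm^k)$.*

*Proof.* Put $t=kw$ and $\Lambda=\Theta[\Pi_M\cup\Psi]$. Each $F\in\Lambda$ has at most $t$ indices. Its *shape* is the formula obtained by renumbering them $1,2,\dots$ in increasing order. A shape is determined by a member of $\Theta$ and by at most $k$ subformulas of the pattern, each with its indices mapped into $[t]$. The set $E$ of shapes therefore satisfies
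$$|E|\le|\Theta|(mt^w)^k,$$
independently of $M$.

Suppose that $\Pi_N\Rightarrow\Psi$ is unprovable. By Lemma 1, some global marking $\mu$ respects $\mathcal R$ and refutes it. For a $t$-element set $I\subseteq[N]$, let $f_I:[t]\to I$ be its increasing enumeration, and give $I$ the colour $(\mu(f_IF))_{F\in E}$. There are at most $2^{d|E|}$ colours. Hence, for a constant $C$ depending only on $\mathcal R$, $\Theta$ and $w$, the condition $N\ge\exp_t(Cm^k)$ ensures a homogeneous set of size $\rho t+t$. Let $J$ consist of its first $\rho t$ elements.

For $F\in\Lambda$, put $\nu(F)=\mu(fF)$, where $f$ is any strictly increasing map from the indices of $F$ into $J$. To see that the choice of $f$ is irrelevant, complete its range to a $t$-element set $I$ using some of the last $t$ elements of the homogeneous set. Then $fF=f_IF_0$, where $F_0$ is the shape of $F$, and homogeneity applies.

A rule instance within $\Lambda$ has at most $\rho t$ indices, so a single strictly increasing map $f$ sends them all into $J$. If $\nu$ refuted this instance, $\mu$ would refute its image under $f$. Thus $\nu$ respects $\mathcal R$.

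If $F\in\Pi_M$, then $fF\in\Pi_N$, so $\nu$ accepts $F$. On $\Psi$, the markings $\nu$ and $\mu$ agree. Hence $\nu$ refutes $\Pi_M\Rightarrow\Psi$, which by Lemma 1 has no $\Theta$-analytic proof. ∎

We apply this first to intuitionistic implication. Write $\vdash$ for intuitionistic consequence, and $[A_1,\dots,A_m]\to B$ for $A_1\to(\cdots\to(A_m\to B))$. The pattern below expresses the moves of a game by nested implications, in the manner of [15]. Its countermodel uses the first-difference function from the stepping-up lemma of Erdős, Hajnal and Rado [6].

**Definition 4.** Fix $n,\ell\ge1$. Let $\Pi$ consist of the following formulas, for $0\le j<n$ and $0\le i<\ell$, where $(x,y,z)=(1,2,3)$ and superscripts are part of the tags.

- **(Start)** $a^0_{xy}$
- **(Split)** $[a^j_{xy},\ a^j_{xz},\ a^j_{yz},\ b^j_{xyz}\to g^j,\ b^j_{zxy}\to g^j]\to g^j$
- **(Pick)** $(c^j_x\to g^{j+1})\to g^j$
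- **(Pass)** $[c^j_x,\ b^j_{xyz}]\to a^{j+1}_{yz}$ and $[c^j_z,\ b^j_{zxy}]\to a^{j+1}_{xy}$
- **(Colour)** $[e^0_x\to g^n,\ \dots,\ e^{\ell-1}_x\to g^n]\to g^n$
- **(Clash)** $[a^n_{xy},\ e^i_x,\ e^i_y]\to g^n$

Informally, $a^j_{xy}$ says that $x$ and $y$ are still distinguished in round $j$. The variable $c^j_x$ says that $x$ is the pivot of that round, and $b^j_{xyz}$ says that the pivot $x$ keeps $y$ and $z$ distinguished. The pattern $(\Pi,\{g^0\})$ has width 3 however many rounds there are. For fixed $n$, its size is $O(\ell)$.

**Lemma 4.** *For the pattern of Definition 4:*

1. *$\Pi_M\vdash g^0$ for some $M$;*
2. *for $N=\exp_n(\ell)$, the inference from $\Pi_N$ to $g^0$ has a Kripke countermodel on a finite tree whose branches have $n+1$ worlds.*

*Proof.* (1) Put $K_n=\ell+1$. For $j<n$, choose $K_j$ so that every 2-colouring of the triples from a $K_j$-element set has a homogeneous set of size $K_{j+1}+1$. Let $M=K_0$. We prove the following by downward induction on $j$.

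> If a world $u$ of a Kripke model forces $\Pi_M$, and forces $a^j_{xy}$ for all $x<y$ in some $K_j$-element set $I\subseteq[M]$, then $u$ forces $g^j$.

With (Start) and Kripke completeness, the case $j=0$ gives the result.

Suppose that $u$ does not force $g^j$. Observe that if a world forces $[B_1\to g,\dots,B_m\to g]\to g$ but not $g$, then some world at or above it forces one of the $B_i$ but not $g$.

If $j=n$, apply this observation to (Colour) for each $x\in I$ in turn. We reach a world that does not force $g^n$, but forces some $e^i_x$ for each $x\in I$. Two members of $I$ receive the same $i$, contradicting (Clash).

If $j<n$, apply the observation to (Split) for each triple $x<y<z$ from $I$ in turn. We reach a world $u'$ that does not force $g^j$, but forces $b^j_{xyz}$ or $b^j_{zxy}$ for every such triple. There is a set $J\subseteq I$ of size $K_{j+1}+1$ on which the first alternative always holds, or the second always holds. Let $o=\min J$ in the first case and $o=\max J$ in the second.

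By (Pick), some world at or above $u'$ forces $c^j_o$ but not $g^{j+1}$. By (Pass), it forces $a^{j+1}_{xy}$ for all $x<y$ in $J\setminus\{o\}$. This contradicts the induction hypothesis.

(2) For distinct natural numbers $a,b$, let $\delta(a,b)$ be the least position, counting from 0, at which their binary expansions differ. Put $\delta(a,a)=0$.

The worlds are the sequences $u=(x_0,\dots,x_{|u|-1})$ over $[N]$ of length at most $n$, ordered by extension. Each world determines maps $\lambda_0,\dots,\lambda_{|u|}$ on $[N]$ by
$$\lambda_0(y)=y-1,\qquad \lambda_{j+1}(y)=\delta(\lambda_j(x_j),\lambda_j(y)).$$
By induction, $\lambda_j(y)<\exp_{n-j}(\ell)$. In particular, $\lambda_n(y)<\ell$. Forcing is defined as follows.

| Variable | Forced at $u$ iff |
|---|---|
| $g^j$ | $j<\lvert u\rvert$ |
| $c^j_x$ | $j<\lvert u\rvert$ and $x_j=x$ |
| $a^j_{xy}$ | $j\le\lvert u\rvert$ and $\lambda_j(x)\ne\lambda_j(y)$ |
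| $b^j_{xyz}$ (subscripts in any order) | $j\le\lvert u\rvert$ and $\delta(\lambda_j(x),\lambda_j(y))\ne\delta(\lambda_j(x),\lambda_j(z))$ |
| $e^i_x$ | $\lvert u\rvert=n$ and $\lambda_n(x)=i$ |

This is persistent, because $\lambda_j$ depends only on the first $j$ entries of $u$. The root forces every instance of (Start) and does not force $g^0$. For each remaining premise, we check that a world forcing all its antecedents forces its conclusion.

For (Split), such a world $u$ has $|u|\ge j$, and the numbers $\lambda_j(x),\lambda_j(y),\lambda_j(z)$ are distinct. If neither $b^j_{xyz}$ nor $b^j_{zxy}$ were forced, these three numbers would differ pairwise at one binary position, which is impossible. So one of the two is forced, and hence so is $g^j$.

For (Pick), a world that does not force $g^j$ has length at most $j$. It has an extension of length $j+1$ with $x_j=x$, which forces $c^j_x$ but not $g^{j+1}$. So it does not force the antecedent.

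(Pass) holds by the definition of $\lambda_{j+1}$. No world forces all the antecedents of (Colour), since every world has an extension of length $n$, which forces some $e^i_x$ but not $g^n$. Finally, no world forces all three antecedents of (Clash). ∎

To cover other languages as well, fix formulas $\alpha(p)$ and $\iota(p,q)$ with exactly the displayed variables. They determine a *translation* $\tau$ of implicational formulas: $\tau(r)=\alpha(r)$ for each variable $r$, and $\tau(A\to B)=\iota(\tau A,\tau B)$.

**Theorem 4.** *Let $\mathcal R$ be a calculus of any dimension, and let each member of $\Theta$ have at most $k$ variables. Suppose that $\tau\Phi\Rightarrow\tau A$ has a $\Theta$-analytic proof whenever $\Phi\cup\{A\}$ is a finite set of implicational formulas with $\Phi\vdash A$. Then $\mathcal R$ also proves the translation of a finite implicational inference that has a Kripke countermodel whose chains have at most $3k+2$ worlds.*

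*Proof.* Take $n=3k+1$ in Definition 4. Translation commutes with maps of indices, so $(\tau\Pi)_N=\tau(\Pi_N)$. The pattern $(\tau\Pi,\{\tau g^0\})$ has width 3 and size $m=O(\ell)$.

By Lemma 4(1), some $\tau\Pi_M\Rightarrow\tau g^0$ has a $\Theta$-analytic proof. The constant $C$ of Lemma 3 does not depend on $\ell$, so for large $\ell$ we have
$$N=\exp_n(\ell)=\exp_{3k}(2^\ell)\ge\exp_{3k}(Cm^k).$$
Thus $\tau\Pi_N\Rightarrow\tau g^0$ is provable, and Lemma 4(2) supplies the countermodel. ∎

**Corollary 3.** *Suppose that a logic $\rhd$ satisfies $\tau\Phi\rhd\tau A$ iff $\Phi\vdash A$, for all finite implicational $\Phi\cup\{A\}$. Then $\rhd$ has no $\Theta$-analytic calculus, for any finite $\Theta$ and in any dimension.*

With the identity translation, this applies to intuitionistic logic and to Nelson's logic **N4** [11], however they are extended to multiple conclusions. With $\alpha=\Box p$ and $\iota=\Box(p\to q)$, it applies to **S4** [4].

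Computational hardness is not the only source of this phenomenon. Our last example follows the idea by which Dawar and Kreutzer [5] obtain a polynomial-time property beyond Datalog from rapidly growing path lengths. Take a constant $0$, a unary connective $'$, binary connectives $\prec$ and $\cdot$, and a ternary connective $\mathsf{at}$. Let $\rhd_{\mathsf A}$ be the logic of the following one-dimensional calculus, in which $x,y,z,p,q,r$ are variables:
$$\frac{x\prec y,\quad y\prec z}{x\prec z}\qquad\quad \frac{x\prec x}{\varnothing}\qquad\quad \frac{\mathsf{at}(x,p,0)}{\varnothing}$$
$$\frac{x\prec y,\quad \mathsf{at}(x,p,0\cdot r)}{\mathsf{at}(y,p',r)}\qquad \frac{x\prec y,\quad \mathsf{at}(x,0,q'\cdot r)}{\mathsf{at}(y,0',q\cdot r)}\qquad \frac{x\prec y,\quad \mathsf{at}(x,p',q'\cdot r)}{\mathsf{at}(y,p,q'\cdot(q\cdot r))}$$

The last two arguments of $\mathsf{at}$ form a *configuration*, made of a counter and a stack. The rules in the second row perform one step of the usual stack evaluation of Ackermann's function for each step along $\prec$. Every configuration has at most one successor.

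**Theorem 5.** *The logic $\rhd_{\mathsf A}$ is decidable in polynomial time, but it has no $\Theta$-analytic calculus, for any finite $\Theta$ and in any dimension.*

*Proof.* Let $\Phi^*$ be the closure of a finite set $\Phi$ under the four rules with non-empty succedent. By Lemma 1, $\Phi\rhd_{\mathsf A}\Psi$ iff $\Phi^*$ meets $\Psi$ or contains a formula of the form $A\prec A$ or $\mathsf{at}(A,B,0)$.

To decide this, first close the $\prec$-formulas of $\Phi$ under transitivity. If a loop appears, the answer is positive. Otherwise they describe a strict order on at most $2|\Phi|$ formulas. Every derived $\mathsf{at}$-formula then has one of these as its first argument, and its configuration is reached in at most $2|\Phi|$ steps from one in $\Phi$. So $\Phi^*$ has polynomially many members. With subformulas shared, each step creates only a bounded number of new nodes, and $\Phi^*$ can be computed in polynomial time.

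For the second claim, let $\bar\ell$ be the numeral of $\ell\ge1$. Consider the pattern $(\Pi,\varnothing)$ with
$$\Pi=\{\,p_1\prec p_2,\ \ \mathsf{at}(p_1,0,\bar\ell\cdot0)\,\},$$
which has width 2 and size $O(\ell)$. The computation from $(0,\bar\ell\cdot0)$ ends after some number $T(\ell)$ of steps, with the empty stack $0$ and the counter at $\mathrm{Ack}(\ell,0)$. Each step raises the counter by at most one, so $T(\ell)\ge\mathrm{Ack}(\ell,0)$.

The closure of $\Pi_N$ has no loop, and it places at $p_i$ exactly the configurations reached in fewer than $i$ steps. Hence $\Pi_N\rhd_{\mathsf A}\varnothing$ iff $N>T(\ell)$. Given a $\Theta$-analytic calculus for $\rhd_{\mathsf A}$, Lemma 3 would yield a constant $C'$ with
$$\mathrm{Ack}(\ell,0)<\exp_{2k}(C'\ell^k)\quad\text{for all }\ell\ge1.$$
This is impossible, since $\mathrm{Ack}(\ell,0)$ has no primitive recursive upper bound. ∎

## 5 Conclusion

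We have bounded what additional dimensions can contribute to finite analytic calculi, without assigning those dimensions any semantics. For matrices with a comparator, the count that limits separators in [8] limits every calculus that is analytic with respect to one-variable formulas. For Gödel logics, marks that are not functions of truth-values save a factor of two in dimension, up to an additive constant, and no more.

Our impossibility results differ in kind from those of [10, 9], where finite axiomatizability itself fails in one dimension. Intuitionistic implication and $\rhd_{\mathsf A}$ already have finite one-dimensional calculi. What they lack is analyticity, and no further dimension supplies it. In particular, the complexity bounds of [8] have no converse, even for logics given by finitely many rules that do not branch.

Several questions remain. For $n$-valued Łukasiewicz logic, our bounds place the least dimension with the plain subformula property between $\frac12\log n$ and $\log n+O(1)$, and we do not know the right coefficient. The bounds of Section 3 concern unary $\Theta$, so the exchange between dimensions and formulas in several variables is still to be determined. Finally, Section 4 relies on statements with many premises. It does not settle whether a finite many-dimensional calculus for intuitionistic logic can give analytic proofs of all its theorems.

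## A Proofs of auxiliary results

*Proof of Lemma 1.* Identify a marking $\mu$ with the set $\{(i,A):i\in\mu(A)\}$. Suppose that $\mu$ respects $\mathcal R$ and refutes $(X,Y)$, and consider a proof of $(X,Y)$ within $\Lambda$. The label of the root is included in $\mu$. Since $\mu$ respects $\mathcal R$, every inner node whose label is included in $\mu$ has a child with the same property. We thus reach a leaf whose label is not $\star$ and does not meet $Y$, a contradiction.

Conversely, suppose that there is no such marking. Regard the signed formulas over $\Lambda$ as classical atoms. By compactness, there are a finite $X_0\subseteq X$ and a finite set $I$ of rule instances within $\Lambda$ such that every marking that includes $X_0$ and is disjoint from $Y$ refutes a member of $I$.

Start with a root labelled $X_0$. Whenever the label of a leaf is not $\star$ and does not meet $Y$, expand that leaf by a member of $I$ that its label refutes. Along each branch the labels grow strictly inside a fixed finite set, or end in $\star$. The process therefore terminates in a proof. ∎

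*Proof of Proposition 1.* Let $\Theta$ separate $\pi$. Consider the set $\Theta[\{p\}]$ and, for each connective $*$ of arity $m$, the set $\Theta[\{*(p_1,\dots,p_m)\}]$. Let $\mathcal R$ forbid every marking on one of these sets that is not the restriction of $\pi\circ v$ for a valuation $v$. The calculus $\mathcal R$ is finite, and every $\pi\circ v$ respects it.

Let $S$ be subformula-closed, and let $\nu$ be a marking on $\Theta[S]$ that respects $\mathcal R$. For each $A\in S$, the schemas for $\Theta[\{p\}]$ give a value $v(A)$ such that
$$\nu(\theta(A))=\pi(\theta(v(A)))\quad\text{for all }\theta\in\Theta.$$
This value is unique because $\Theta$ separates $\pi$.

If $A=*(A_1,\dots,A_m)$, the schemas for $*$ give a valuation $v'$ that induces the marking obtained from $\nu$ through $p_i\mapsto A_i$. By uniqueness, $v'(p_i)=v(A_i)$ and $v'(*(p_1,\dots,p_m))=v(A)$. So $v$ obeys the truth-tables on $S$ and extends to a valuation. Since $p\in\Theta$, the marking $\pi\circ v$ agrees with $\nu$ on $S$.

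By Lemma 1, a statement with no $\Theta$-analytic proof is therefore refuted by some $\pi\circ v$, and any statement so refuted is unprovable. Hence $\mathcal R$ is $\Theta$-analytic, and it proves $\Phi\Rightarrow\Psi$ exactly when this statement is valid in $\mathbb M$. ∎
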